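# Sample-Efficient Private Sparse Regression without Design Assumptions Is W[1]-Hard, Even with Arbitrary Predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the exhaustive support search in differentially private sparse learning can be avoided when the design satisfies no eigenvalue condition. It cannot, unless $r$-Clique has a randomized fixed-parameter algorithm. Under this worst-case assumption, there is a small absolute constant $c>0$ such that no polynomial-time $(\epsilon,\delta)$-private algorithm weakly learns noiseless $\lceil\ln^2 d\rceil$-sparse linear models over all distributions on $\{\pm1\}^d$ from $n\le d^c$ examples. This holds for $\epsilon\le c\ln d$ and $\delta\le 10^{-3}/(n\ln 2n)$, and the algorithm may output any circuit. The hard distributions, whose coefficients are polynomially large, can be learned from $O(\log d)$ examples in polynomial time without privacy, and from $O(\log^3 d)$ examples privately by exhaustive search. The lower bound extends to linear regression with Gaussian noise and to logistic regression. Its main ingredient is unconditional: once features are suitably hidden among irrelevant ones, a privately trained predictor of any form does little better than the best function of $\widetilde O(n^2)$ features.

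## 1 Introduction

In sparse learning we observe $n$ independent examples $(\mathbf x_i,y_i)$ from a model such as

$$y=\langle\boldsymbol\theta^*,\mathbf x\rangle+\text{noise},\qquad \boldsymbol\theta^*\in\mathbb R^d,\quad \|\boldsymbol\theta^*\|_0\le s,\tag{1.1}$$

and we hope to predict well with $n$ polynomial in $s$ and $\log d$. When the examples are sensitive, the learner should also satisfy the following requirement.

**Definition 1.1** (Differential privacy [Dwork *et al.*, 2006]). An algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal M(S)\in O]\le e^\epsilon\,\mathbb P[\mathcal M(S')\in O]+\delta$ for every event $O$ and all datasets $S,S'$ that differ in one example.

Private selection among all supports gives logarithmic dependence on $d$, but takes time $d^{\Theta(s)}$ [Kifer *et al.*, 2012]. Wang and Gu [2019] replaced this search by noisy iterative hard thresholding, under a sparse eigenvalue condition. Private Frank-Wolfe [Talwar *et al.*, 2015] needs no such condition, but its error grows with $\|\boldsymbol\theta^*\|_1$. Can an efficient private algorithm match exhaustive search without either restriction?

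A convincing negative answer has to meet two requirements. It must cover learners that output dense or nonlinear predictors, since prediction does not require finding a support. It must also hold on distributions that are easy without privacy. We prove such an answer from the worst-case hardness of finding cliques. Our contributions are as follows.

- **Privacy forces sparsity** (Theorem 5.1, unconditional). We give a random transformation that hides the features of any binary prediction problem among irrelevant ones. For $\epsilon\le1$ and $\delta\ll1/(n\log n)$, with constant probability, no privately trained predictor does much better on the transformed problem than the best function of $\widetilde O(1+n^2\epsilon^2)$ original features.
- **An exponential sample gap for efficient private learning** (Theorem 5.4). We construct noiseless sparse linear models for which polylogarithmically many examples suffice if either privacy or efficiency is dropped. Unless $r$-Clique has a randomized fixed-parameter algorithm, a polynomial-time learner with $\epsilon=O(1)$ and $\delta\ll 1/(n\log n)$ needs $d^{\Omega(1)}$ examples, whatever circuit it outputs.
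- **Linear and logistic regression** (Corollaries 5.7 and 5.8). Under the same assumption, and with no condition on the design, such a learner with at most $d^c$ examples cannot guarantee a noticeable improvement over the zero predictor.

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\mathbb T=\mathbb R/\mathbb Z$. For $z\in\mathbb T$, $|z|$ is the distance to the nearest integer. For a vector $\mathbf z$ over $\mathbb T$, $\|\mathbf z\|=\sum_j|z_j|$. The $j$-th column of a matrix $\mathbf A$ is $\mathbf A_j$. The notation $\widetilde O$ hides logarithmic factors.

## 2 Related Work

**Private sparse learning.** Efficient private algorithms with logarithmic dependence on $d$ are known under regularity conditions on the design [Thakurta and Smith, 2013; Wang and Gu, 2019; Cai *et al.*, 2021; Gu and Cai, 2026]. They are also known under norm or margin bounds [Talwar *et al.*, 2015; Asi *et al.*, 2021; Bun and Fang, 2026]. Chen *et al.* [2026] ask whether efficient algorithms can have a privacy cost governed by the intrinsic dimension, and give positive answers for several problems. We give a conditional negative answer for distribution-free sparse regression.

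**Hardness without privacy.** The lower bounds of Zhang *et al.* [2014], Foster *et al.* [2015] and Lin *et al.* [2026] require the output to be sparse. Hardness for arbitrary predictors is usually derived from cryptographic or average-case assumptions. Applebaum *et al.* [2008] identified barriers to deriving it from NP-hardness. We use the privacy of the learner in an essential way, and we prove nothing about the hardness of non-private learning.

The closest earlier argument is that of Hirahara [2022]. He secret-shares a label and masks the shares, in order to prove NP-hardness of learning by programs of bounded size. We follow that outline. In our setting the predictor may be as large as the running time allows, and privacy takes the place of the size bound. Our target is also a sparse linear function rather than a general program.

**Hardness caused by privacy.** Known results rely on cryptography [Dwork *et al.*, 2009; Bun and Zhandry, 2016; Ghazi *et al.*, 2026] or on average-case conjectures [Georgiev and Hopkins, 2022]. In particular, Bun and Zhandry use order-revealing encryption to build a class that is efficiently learnable but not efficiently privately learnable. To our knowledge, no earlier separation for arbitrary predictors rests on a worst-case assumption that is not known to yield cryptography. Table 1 summarizes ours.

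| Learner | Private | Time | Examples |
|---|---|---|---|
| Tailored non-private learner | No | $\mathrm{poly}(d)$ | $O(\log d)$ |
| Exhaustive search | Yes | $d^{O(s)}$ | $O(\log^3 d)$ |
| Any learner, any output circuit | Yes | $\mathrm{poly}(d)$ | more than $d^{c}$ |

Table 1: Sample sizes on the family $\mathcal F$ of Theorem 5.4, for $\epsilon=1$ and $\delta\le10^{-3}/(n\ln 2n)$. The last row assumes Condition 3.3.

**Tools.** Our privacy argument uses fingerprinting [Tardos, 2008; Bun *et al.*, 2014; Steinke and Ullman, 2017], with a prior similar to that of Peter *et al.* [2024]. Its greedy step resembles the density-restoring argument of Göös *et al.* [2016]. Expanders and hash families were used to create gaps in minimum-weight problems by Umans [1999] and Marx [2013]. The fact that lossless expanders nearly preserve the $\ell_1$ norm of sparse vectors is due to Berinde *et al.* [2008]. Our shares form a linear integer secret sharing scheme in the sense of Damgård and Thorbek [2006].

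## 3 Preliminaries

Throughout, $s=\lceil\ln^2d\rceil$. Let $\Theta_d$ be the set of $s$-sparse vectors in $\mathbb R^d$ whose entries are fractions with numerator and denominator at most $d$ in absolute value. Then $|\Theta_d|=d^{O(s)}$.

**Definition 3.1** (Sparse instance). A sparse instance is a distribution on $\{\pm1\}^d\times\{\pm1\}$ under which $y=\langle\boldsymbol\theta^*,\mathbf x\rangle$ always holds, for some $\boldsymbol\theta^*\in\Theta_d$.

**Definition 3.2** (Efficient learner). An efficient learner computes a sample size $n\ge2$ from $d$, receives $n$ examples, and outputs a circuit computing a function $h:\{\pm1\}^d\to[-1,1]$, all in time $\mathrm{poly}(n,d)$. The *advantage* of $h$ is $\mathrm{adv}(h)=\mathbb E[y\,h(\mathbf x)]$, where $(\mathbf x,y)$ is a fresh example.

As usual, privacy and running time are required on all datasets. Our only complexity assumption is the randomized form of $\mathrm{W[1]}\ne\mathrm{FPT}$.

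**Condition 3.3.** There is no bounded-error randomized algorithm that decides whether an $N$-vertex graph has an $r$-clique in time $f(r)N^{O(1)}$, for any computable $f$.

For a distribution $P$ of pairs $(\mathbf u,y)\in\{\pm1\}^D\times\{\pm1\}$, let $\mathrm{adv}_K(P)$ be the maximum of $\mathbb E[y f(\mathbf u)]$ over all functions $f:\{\pm1\}^D\to[-1,1]$ that depend on at most $K$ coordinates.

Given $N$ and $r\ge2$, put

$$V=\mathbb Z_N,\qquad Q=2N^2,\qquad \zeta=\frac1{16r^2},\qquad \Delta=\frac4\zeta .$$

We always assume $N\ge N_0(r)$ for a sufficiently large computable function $N_0$. This can be arranged by adding isolated vertices, and it makes every $o(1)$ term below as small as we need.

**Definition 3.4** (Lossless hash). A map $\Gamma:[Q]\times V\times[\Delta]\to[Q]$ is *lossless* if every set $Z\subseteq[Q]\times V$ with $|Z|\le2N$ satisfies $\mathbb E_{t}|\Gamma(Z,t)|\ge(1-\zeta)|Z|$, where the seed $t$ is uniform in $[\Delta]$.

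The following facts are standard, and Appendix A includes their proofs.

**Lemma 3.5.** A uniformly random $\Gamma$ is lossless with probability $1-o(1)$. If $\Gamma$ is lossless and $\mu$ is a nonnegative weight function on $[Q]\times V$ with at most $2N$ nonzero values, then there are injective maps $\mathrm{Dec}^t:[Q]\to[Q]\times V$ such that

$$\mathbb E_t\sum_{z}\mu(z)\,\mathbf 1\big[\mathrm{Dec}^t(\Gamma(z,t))\ne z\big]\le\zeta\sum_z\mu(z).$$

## 4 Algorithmic Framework

We turn a simple graph $G$ on $V$ into a learning problem in three steps. The first two make a clique equivalent to the existence of a small set of informative features. The third forces a private learner to rely on such a set.

### Step 1: A matrix whose sparse kernel vectors encode cliques

Picture a tape holding $r$ vertices. A head scans the tape and sees one vertex at a time, together with hashes of the parts to its left and right.

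In *phase* $i=1,\dots,r-1$, the head visits positions $i,i+1,\dots,r,r-1,\dots,i$. Concatenating the phases gives $T=r^2-1$ steps, and consecutive steps have adjacent head positions. Let $i(q)$ and $a(q)$ be the phase and position at step $q$.

A *state* is a tuple $(L,b,R,v)\in[Q]\times V\times[Q]\times V$. It consists of a left hash, the scanned vertex, a right hash and a register. It is *admissible* at step $q$ if

- $v=b$, in the case $a(q)=i(q)$;
- $\{v,b\}$ is an edge of $G$, in the case $a(q)>i(q)$.

For $\mathbf t\in[\Delta]^r$, let $\mathbf t_{-a}$ be $\mathbf t$ with coordinate $a$ removed. A *view* is a pair $(q,\mathbf t_{-a(q)})$. The matrix $\mathbf A$ has one column for each view and each state admissible at its step.

Fix $q<T$ and $\mathbf t$, and let $a$ and $a+1$ be the head positions at steps $q$ and $q+1$, in either order. The *image* of a state at one of these two steps is

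$$\big(\Gamma(L,b,t_a),\,R,\,v\big)\ \text{ at position }a,\qquad \big(L,\,\Gamma(R,b,t_{a+1}),\,v\big)\ \text{ at position }a+1.\tag{4.1}$$

If the two steps lie in different phases, the third entry is replaced by $0$.

The matrix $\mathbf A$ has one row for each triple $(q,\mathbf t,e)$ with $q<T$ and $e\in[Q]^2\times V$. This row is $+1$ on the states with image $e$ in view $(q,\mathbf t_{-a(q)})$. It is $-1$ on the states with image $e$ in view $(q+1,\mathbf t_{-a(q+1)})$, and $0$ elsewhere. The number $m$ of rows satisfies $N\le m\le N^6$. There are at most $4s_0N^6$ columns, where $s_0=T\Delta^{r-1}$ is the number of views.

### Step 2: Sharing the label

Let $W$ be the least power of two with $W\ge Nm^4$. Draw $y\in\{\pm1\}$ and $\mathbf g\in[W]^m$ uniformly and independently. Give column $j$ the share

$$\sigma_j=y+2\langle\mathbf g,\mathbf A_j\rangle.\tag{4.2}$$

Let $\ell$ be the least integer with $2^\ell>1+2mW$, so that $\ell=O(\log N)$. Since $\sigma_j$ is odd, it has a unique expansion $\sigma_j=\sum_{l=0}^{\ell-1}2^lu_{j,l}$ with $u_{j,l}\in\{\pm1\}$.

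Let $\mathbf u\in\{\pm1\}^D$ list $J=\lceil C_0\ln N\rceil$ identical copies of every bit $u_{j,l}$, where $C_0$ is a large absolute constant. Then $D\le N^7$. We denote the distribution of $(\mathbf u,y)$ by $P_G$.

### Step 3: Hiding the features

This step applies to any distribution $P$ on $\{\pm1\}^D\times\{\pm1\}$. Given *keys* $\mathbf k\in[M]^D$ and *rates* $\mathbf p\in[0,1]^D$, an example $(\mathbf x,y)$ from $P^{\mathbf k,\mathbf p}$ is generated as follows.

1. Draw $(\mathbf u,y)\sim P$.
2. Declare each block $j\in[D]$ *active* independently with probability $p_j$.
3. Draw $\mathbf x\in\{\pm1\}^{D\times M}$ uniformly, then set $x_{j,k_j}=u_j$ for every active $j$.

The rates will be drawn independently from a prior $\pi_n$. Put $p_*=1/(2n)$ and $\lambda=2\ln(2n-1)$. The prior $\pi_n$ is the equal mixture of a point mass at $1$, a point mass at $p_*$, and the density $1/(\lambda p(1-p))$ on $(p_*,1-p_*)$.

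For $P=P_G$, we let $M$ be the least power of two with $M\ge(20DN)^{600}$. We also append constant features that spell out $(G,r,\Gamma)$, so every learner knows $\mathbf A$. The resulting dimension satisfies $N^{600}\le d\le N^{5000}$.

**Algorithm 1** Deciding Clique with a private learner

> **Input:** graph $G$, integer $r$, learner $\mathcal M$ with sample size $n=n(d)$
> 1. Draw $\Gamma$ uniformly and construct $\mathbf A$.
> 2. Draw $\mathbf k$ uniformly and $\mathbf p\sim\pi_n^{\otimes D}$.
> 3. Run $\mathcal M$ on $n$ examples from $P_G^{\mathbf k,\mathbf p}$ to obtain $h$.
> 4. Compute the average of $y\,h(\mathbf x)$ over $N$ fresh examples.
>
> **Output:** "clique" if this average exceeds $N^{-1/6}/2$.

## 5 Main Results

We first state the general results and then apply them to linear and logistic regression. All proofs are in the appendices.

### 5.1 Results for Generic Model

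The first theorem makes no assumption on running time or on how $h$ is represented.

**Theorem 5.1.** Let $P$ be any distribution on $\{\pm1\}^D\times\{\pm1\}$. Let $n\ge2$, $K\ge1$, $\tau\in(0,1)$ and $M\ge(20D/\tau)^{600}$. Draw $\mathbf k$ uniformly and $\mathbf p\sim\pi_n^{\otimes D}$. Suppose an $(\epsilon,\delta)$-DP algorithm receives $n$ examples from $P^{\mathbf k,\mathbf p}$ and outputs $h:\{\pm1\}^{D\times M}\to[-1,1]$. Then, with probability at least

$$0.88-24\,n\ln(2n)\left(\frac{e^\epsilon-1}{\sqrt K}+2\delta\right)$$

over the keys, rates, examples and algorithm, the advantage of $h$ on $P^{\mathbf k,\mathbf p}$ is at most $\mathrm{adv}_K(P)+\tau$.

**Remark 5.2.** Wang and Gu [2019] avoid output perturbation because sparse estimators tend to be unstable. Theorem 5.1 gives a relation in the other direction: on these problems, the stability required by privacy limits every predictor to the accuracy of a sparse one. The theorem allows $\delta>0$, where a private algorithm can release arbitrarily long strings that are stable functions of the data. The random rates are what prevent it from releasing all the keys in this way.

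The second theorem describes the distribution before hiding.

**Theorem 5.3.**

1. If $G$ has an $r$-clique, then some set $S$ of $s_0$ columns satisfies $\sum_{j\in S}\mathbf A_j=\mathbf 0$. Consequently $y=\frac1{s_0}\sum_{j\in S}\sum_l2^lu_{j,l}$.
2. If $G$ has no $r$-clique and $\Gamma$ is lossless, then $\mathrm{adv}_N(P_G)\le1/N$.

Let $\mathcal F$ be the family of all distributions $P_G^{\mathbf k,\mathbf p}$, over all $r\ge 2$ and $N\ge N_0(r)$, in which $G$ has an $r$-clique and every bit $u_{j,l}$ has at least $J/4$ copies of rate $1$. Our main result is the following.

**Theorem 5.4.** Every member of $\mathcal F$ is a sparse instance with $\|\boldsymbol\theta^*\|_1\le d$. Moreover, with $c=1/30000$, the following hold.

1. An efficient non-private learner with $\lceil100\ln d\rceil$ examples has classification error at most $0.01$, with probability at least $0.99$, on every member of $\mathcal F$.
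2. For $\epsilon\in(0,1]$, an $(\epsilon,0)$-DP learner that enumerates $\Theta_d$ has the same guarantee on every sparse instance, with $O(s\log d/\epsilon)$ examples.
3. Under Condition 3.3, no efficient $(\epsilon,\delta)$-DP learner with
$$n\le d^c,\qquad \epsilon\le c\ln d,\qquad \delta\le\frac{10^{-3}}{n\ln(2n)}\tag{5.1}$$
achieves $\mathrm{adv}(h)\ge d^{-c}$ with probability at least $1/2$ on every member of $\mathcal F$ of sufficiently large dimension.

**Remark 5.5.** Part 3 excludes every sample size polynomial in $s$ and $\log d$. It applies, for example, to dense linear models, boosted ensembles and polynomial-size neural networks. It also covers $\rho$-zCDP for constant $\rho$, since that notion implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP [Bun and Steinke, 2016].

**Remark 5.6.** The constant $c$ is very small and has not been optimized. The learner in part 1 is designed for $\mathcal F$ and does not solve general sparse regression. Members of $\mathcal F$ violate the sparse eigenvalue condition, and their $\|\boldsymbol\theta^*\|_1$ is a power of $d$. Thus there is no conflict with the upper bounds cited in Section 2.

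### 5.2 Implications for Specific Examples

In both examples, $\mathbf x$ and $\boldsymbol\theta^*$ come from a member of $\mathcal F$, and the learner may output any real-valued circuit. Real labels are rounded to polynomially many bits.

#### Sparse Linear Regression

Let $y=\langle\boldsymbol\theta^*,\mathbf x\rangle+\xi$ with independent noise $\xi\sim N(0,\nu^2)$, for a fixed rational $\nu\in[0,1]$. The prediction error of $h$ is $\mathbb E(h(\mathbf x)-\langle\boldsymbol\theta^*,\mathbf x\rangle)^2$. It equals $1$ for $h=0$.

**Corollary 5.7.** Under Condition 3.3, no polynomial-time $(\epsilon,\delta)$-DP learner satisfying (5.1) has prediction error at most $1-2d^{-c}$ with probability at least $2/3$ on all these models of sufficiently large dimension.

#### Sparse Logistic Regression

Let $y\in\{0,1\}$ with $\mathbb P(y=1\mid\mathbf x)=1/(1+e^{-\langle\boldsymbol\theta^*,\mathbf x\rangle})$. The logistic risk of $h$ is $\mathbb E[\ln(1+e^{h(\mathbf x)})-y\,h(\mathbf x)]$. It equals $\ln2$ for $h=0$.

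**Corollary 5.8.** Under Condition 3.3, no polynomial-time $(\epsilon,\delta)$-DP learner satisfying (5.1) has logistic risk at most $\ln2-d^{-c}$ with probability at least $2/3$ on all these models of sufficiently large dimension.

**Remark 5.9.** In both models, parts 1 and 2 of Theorem 5.4 still recover $\langle\boldsymbol\theta^*,\mathbf x\rangle$ on $99\%$ of inputs, with the same orders of sample size. The learner in part 1 ignores the labels. For part 2, thresholding the label gives $\langle\boldsymbol\theta^*,\mathbf x\rangle$ flipped with a fixed probability below $1/2$.

## 6 Conclusions

Assuming the parameterized hardness of Clique, private sparse regression without design or norm restrictions cannot be both sample-efficient and polynomial-time, whatever predictor is returned. This holds even on distributions that are easy to learn without privacy. Two questions remain open: the best exponent $c$, and whether a similar separation holds on distributions where a standard method such as the Lasso succeeds.

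## A Proof of Lemma 3.5

Fix a set $Z$ of size $l\le2N$ and reveal its $\Delta l$ hash values one at a time. Each value repeats an earlier value for the same seed with conditional probability at most $2N/Q=1/N$. Losslessness fails for $Z$ only if there are more than $\zeta\Delta l=4l$ repeats, which has probability at most $2^{\Delta l}N^{-4l}$. There are at most $(2N^3)^l$ such sets. The total failure probability is therefore at most $\sum_{l\ge1}(2^{\Delta+1}/N)^l=o(1)$.

For the second claim, order the support of $\mu$ as $z_1,z_2,\dots$ by decreasing weight. Let $\mathrm{Dec}^t$ send each hash value attained on the support to its first preimage in this order. Extend it injectively to all of $[Q]$.

Let $\eta_l$ be the probability over $t$ that $z_l$ is decoded incorrectly. For every $l$,

$$\eta_1+\dots+\eta_l=l-\mathbb E_t|\Gamma(\{z_1,\dots,z_l\},t)|\le\zeta l.$$

Since the weights are decreasing, summation by parts gives $\sum_l\mu(z_l)\eta_l\le\zeta\sum_l\mu(z_l)$. ∎

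## B Proof of Theorem 5.1

We define sets of blocks whose keys $h$ "recognizes". We show that a good predictor recognizes a large set, that such a set consists mostly of blocks that were active in training, and that privacy makes this unlikely.

For $B\subseteq[D]$, let $\mathbb E_{B,\mathbf u}$ denote expectation over a uniform $\mathbf x$ conditioned on $x_{j,k_j}=u_j$ for all $j\in B$. For $U$ disjoint from $B$, put

$$h_B(\mathbf u)=\mathbb E_{B,\mathbf u}[h(\mathbf x)],\qquad C_{U|B}(\mathbf u)=\mathbb E_{B,\mathbf u}\Big[h(\mathbf x)\prod_{j\in U}x_{j,k_j}\Big].$$

Let $\Lambda=2D/\tau$. A *chain* is a possibly empty sequence $U_1,U_2,\dots$ of disjoint nonempty sets such that, for every $i$,

$$\mathbb E_{\mathbf u\sim P}\big[C_{U_i|U_1\cup\dots\cup U_{i-1}}(\mathbf u)^2\big]>\Lambda^{-2|U_i|}.\tag{B.1}$$

Call the union of a chain *recognized*. Let $B^*$ be a largest recognized set, with ties broken lexicographically. This set is a function of $(h,\mathbf k)$ alone. In particular, its definition does not involve $\mathbf p$.

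**Lemma B.1.** If $|B^*|\le K$, then $\mathrm{adv}(h)\le\mathrm{adv}_K(P)+\tau$.

*Proof.* Condition on the active set $\alpha$ of the test example, which is independent of $(\mathbf u,y)$. The conditional advantage is $\mathbb E[y\,h_\alpha(\mathbf u)]$.

Take a chain inside $\alpha$ that cannot be extended inside $\alpha$, and let $B$ be its union. Then $|B|\le K$. The density of the law defining $\mathbb E_{\alpha,\mathbf u}$, with respect to the law defining $\mathbb E_{B,\mathbf u}$, is $\prod_{j\in\alpha\setminus B}(1+u_jx_{j,k_j})$. Expanding this product gives

$$h_\alpha(\mathbf u)=h_B(\mathbf u)+\sum_{\emptyset\ne U\subseteq\alpha\setminus B}C_{U|B}(\mathbf u)\prod_{j\in U}u_j.$$

Maximality of the chain and Cauchy-Schwarz give $\mathbb E|C_{U|B}|\le\Lambda^{-|U|}$ for every term. Hence

$$\mathbb E|h_\alpha-h_B|\le(1+1/\Lambda)^D-1\le e^{\tau/2}-1\le\tau.$$

The function $h_B$ takes values in $[-1,1]$ and depends on at most $K$ coordinates, so the claim follows. ∎

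Let $n_j$ be the number of training examples in which block $j$ is active, and let $F=\{j:n_j=0\}$.

**Lemma B.2.** With probability at least $1-1/200$, every recognized set $B$ satisfies $|B\cap F|\le|B|/200$.

*Proof.* Condition on $\mathbf p$, the training examples and their active sets, $h$, and the keys outside $F$. The keys in $F$ were never used, so they remain independent and uniform.

Fix disjoint sets $U,B$, the keys in $B$, and $\mathbf u$. Different choices of the keys in $U\cap F$ make $C_{U|B}(\mathbf u)$ different Fourier coefficients of one function bounded by $1$. This function is $h$ with the coordinates $(j,k_j)$, $j\in B$, fixed. By Parseval's identity, the average of $C_{U|B}(\mathbf u)^2$ over these keys is at most $M^{-|U\cap F|}$.

Now fix a candidate sequence $U_1,U_2,\dots$ with union $B$, and reveal its keys in order. The $i$-th inequality in (B.1) involves only the keys in $U_1\cup\dots\cup U_i$. By Markov's inequality, its conditional probability is at most $\Lambda^{2|U_i|}M^{-|U_i\cap F|}$. So the sequence is a chain with probability at most $\Lambda^{2|B|}M^{-|B\cap F|}$.

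At most $(2D)^b$ sequences have a union of size $b$. The failure probability is therefore at most

$$\sum_{b\ge1}\big(2D\Lambda^2M^{-1/200}\big)^b\le\sum_{b\ge1}1000^{-b}<\frac1{200}.\qquad∎$$

Define $\mathbf w=\mathbf w(h,\mathbf k)$ to be the uniform probability vector on $B^*$ if $|B^*|>K$, and $\mathbf 0$ otherwise. Then $\|\mathbf w\|_2\le K^{-1/2}$ and $\mathbb E\|\mathbf w\|_1=\mathbb P(|B^*|>K)$. Lemma B.2 gives

$$\mathbb E\sum_{j\in F}w_j\le0.01.\tag{B.2}$$

**Lemma B.3.** Let $\beta=n\big((e^\epsilon-1)/\sqrt K+2\delta\big)$. For every Borel set $I\subseteq[0,1]$,

$$\mathbb E\sum_j\mathbf 1[p_j\in I]\,w_j\,(n_j-np_j)\le\beta.$$

*Proof.* Let $\alpha_{ij}$ indicate that block $j$ is active in example $i$. Fix $i$, and condition on $\mathbf k$, $\mathbf p$, and all examples and their active sets. The function

$$\psi(h)=\sum_j\mathbf 1[p_j\in I]\,w_j(h,\mathbf k)\,(\alpha_{ij}-p_j)$$

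takes values in $[-1,1]$. Let $h'$ be the output when example $i$ is replaced by a fixed dummy example. Applying Definition 1.1 to the positive and negative parts of $\psi$ gives

$$\mathbb E\psi(h)\le\mathbb E\psi(h')+(e^\epsilon-1)\,\mathbb E|\psi(h')|+2\delta.$$

Now remove the conditioning. Given $(\mathbf k,\mathbf p,h')$, the variables $\alpha_{ij}-p_j$ are independent and centered, with variance at most $1$. Hence $\mathbb E\psi(h')=0$ and $\mathbb E|\psi(h')|\le K^{-1/2}$. Summing over $i$ proves the lemma. ∎

*Proof of Theorem 5.1.* For $p\in[0,1]$, let $H(p)=\sum_j\mathbb E[w_j\mid p_j=p]$, where the conditioning means that the rate of block $j$ is set to $p$. Given the $n$ activation bits of block $j$, the law of $w_j$ does not depend on $p_j$. So $H$ is a nonnegative combination of the polynomials $p^b(1-p)^{n-b}$, and differentiation gives

$$p(1-p)H'(p)=\sum_j\mathbb E[w_j(n_j-np)\mid p_j=p].\tag{B.3}$$

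We bound $H$ on each of the three parts of the prior.

First apply Lemma B.3 with $I=\{p_*\}$. Since $n_j-np_*\ge\frac12-\mathbf 1[j\in F]$, inequality (B.2) gives $H(p_*)/6-0.01\le\beta$.

Next take $I=(p_*,p)$ with $p_*<p\le1-p_*$. By (B.3) and the form of the prior density, $(H(p)-H(p_*))/(3\lambda)\le\beta$. Therefore

$$H(p)\le0.06+(6+3\lambda)\beta\qquad\text{for all }p\in[p_*,1-p_*].$$

Finally, keeping only the term $p^n$ shows that $H(1-p_*)\ge(1-p_*)^nH(1)\ge H(1)/2$. Altogether,

$$\mathbb P(|B^*|>K)=\mathbb E_{p\sim\pi_n}H(p)\le0.12+(12+6\lambda)\beta\le0.12+24\ln(2n)\,\beta.$$

Lemma B.1 completes the proof. ∎

## C Proof of Theorem 5.3

**Part 1.** Let $b_1,\dots,b_r$ be a clique. For $\mathbf t\in[\Delta]^r$, define

$$L_1=R_r=1,\qquad L_{a+1}=\Gamma(L_a,b_a,t_a),\qquad R_{a-1}=\Gamma(R_a,b_a,t_a).$$

Neither $L_a$ nor $R_a$ depends on $t_a$. In each view with phase $i$ and position $a$, we may therefore select the state $(L_a,b_a,R_a,b_i)$, which is admissible.

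The two selected states in (4.1) have the same image. It is $(L_{a+1},R_a,b_i)$ within phase $i$, and $(L_{a+1},R_a,0)$ between phases. So the $s_0$ selected columns sum to zero. By (4.2), their shares sum to $s_0y$.

**Part 2.** We use two lemmas. In both, $G$ has no $r$-clique and $\Gamma$ is lossless.

**Lemma C.1.** Every vector $\mathbf z$ over $\mathbb T$ with at most $N$ nonzero entries satisfies $\|\mathbf A\mathbf z\|\ge\|\mathbf z\|$.

*Proof.* Draw $\mathbf t\in[\Delta]^r$ uniformly. Let $\mathbf z_q$ be the restriction of $\mathbf z$ to the view $(q,\mathbf t_{-a(q)})$. The *weight* of a state is $|\cdot|$ of its entry in $\mathbf z_q$. Let $X=\sum_q\|\mathbf z_q\|$, and let $Y$ be the norm of the part of $\mathbf A\mathbf z$ whose rows have seed vector $\mathbf t$. Then

$$\mathbb EX=\Delta^{1-r}\|\mathbf z\|,\qquad \mathbb EY=\Delta^{-r}\|\mathbf A\mathbf z\|.$$

*Decoders.* For each position $a$, define a weight function on $[Q]\times V$. Every state $(L,b,R,v)$, at every step with position $a$, adds its weight to $(L,b)$ and to $(R,b)$. This function has at most $2N$ nonzero values and does not depend on $t_a$. Let $\mathrm{Dec}_a$ be its decoder from Lemma 3.5 for the seed $t_a$.

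Call a state *bad* if either of its two pairs is decoded incorrectly. Let $E$ be the total weight of bad states over all steps. Lemma 3.5 gives $\mathbb EE\le2\zeta\,\mathbb EX$.

*Decoding a tape.* Given an admissible state $(L,b,R,v)$ at a step $q$ with position $a$, set $(L_a,b_a,R_a)=(L,b,R)$. Recursively define

$$(L_j,b_j)=\mathrm{Dec}_j(L_{j+1})\ \ (j<a),\qquad (R_j,b_j)=\mathrm{Dec}_j(R_{j-1})\ \ (j>a).$$

Let

$$\phi_q(L,b,R,v)=\big(L_1,b_1,\dots,b_r,R_r,\;v-b_{i(q)}\big).$$

The decoders are injective, so $\phi_q$ is injective. Let $\mathbf f_q$ be the pushforward of $\mathbf z_q$ under $\phi_q$, meaning that entries with the same value of $\phi_q$ are summed. Then $\|\mathbf f_q\|=\|\mathbf z_q\|$.

*Consecutive steps nearly agree.* Consider steps $q$ and $q+1$, with positions $a$ and $a+1$. For a state at either step that is not bad, the first two entries of its image (4.1) equal the values $L_{a+1}$ and $R_a$ from which its tape is decoded. That is, applying $\mathrm{Dec}_a,\dots,\mathrm{Dec}_1$ to the first entry and $\mathrm{Dec}_{a+1},\dots,\mathrm{Dec}_r$ to the second recovers $(L_1,b_1,\dots,b_r,R_r)$.

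The image also determines the last coordinate of $\phi$. Within a phase, it contains $v$. Between phases, that coordinate is $0$ at both steps, by admissibility. Thus, on states that are not bad, $\phi_q$ and $\phi_{q+1}$ are one and the same function of the image.

Pushforwards do not increase norms, and moving a bad state changes a pushforward by at most twice its weight. Each step belongs to at most two consecutive pairs. Therefore

$$\sum_{q<T}\|\mathbf f_q-\mathbf f_{q+1}\|\le Y+4E.\tag{C.1}$$

*No tape survives every step.* Suppose a point $\omega$ lies in the support of every $\mathbf f_q$. Admissibility at step $1$ forces its last coordinate to be $0$. Admissibility in phase $i$ at position $j>i$ then says that $\{b_i,b_j\}$ is an edge. So $b_1,\dots,b_r$ is a clique, which is a contradiction.

Hence, for every $\omega$, some $\mathbf f_q(\omega)$ vanishes. It follows that

$$\max_q|\mathbf f_q(\omega)|\le\sum_{q<T}|\mathbf f_q(\omega)-\mathbf f_{q+1}(\omega)|.$$

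Summing over $\omega$ and using (C.1) gives $X\le T(Y+4E)$. Since $8T\zeta\le1/2$, taking expectations gives $\mathbb EX\le2T\,\mathbb EY$. Therefore $\|\mathbf A\mathbf z\|\ge\frac{\Delta}{2T}\|\mathbf z\|\ge\|\mathbf z\|$. ∎

**Lemma C.2.** For every set $B$ of at most $N$ columns, there is $\mathbf g_B\in\mathbb Z^m$ with $\|\mathbf g_B\|_\infty\le m^3$ and $\langle\mathbf g_B,\mathbf A_j\rangle=1$ for all $j\in B$.

*Proof.* Let $\boldsymbol\xi\in\mathbb Z^m$ have independent entries. Each is a sum of $m^3$ independent steps that take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. The characteristic function of $\mathbf A_B^\top\boldsymbol\xi$ at $\mathbf z\in\mathbb T^B$ is

$$\chi(\mathbf z)=\prod_{i=1}^m\cos^{2m^3}\!\big(\pi(\mathbf A_B\mathbf z)_i\big)\ge0.$$

Its integral is $\mathbb P(\mathbf A_B^\top\boldsymbol\xi=\mathbf 0)\ge\mathbb P(\boldsymbol\xi=\mathbf 0)\ge(2m^3+1)^{-m}$.

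If $\|\mathbf z\|\le1/6$, then $\cos(2\pi\sum_jz_j)\ge1/2$. Otherwise, Lemma C.1 and Cauchy-Schwarz give $\sum_i|(\mathbf A_B\mathbf z)_i|^2\ge1/(36m)$. Since $\cos^2(\pi z)\le e^{-4|z|^2}$, we then have $\chi(\mathbf z)\le e^{-m^2/9}$. By Fourier inversion,

$$\mathbb P(\mathbf A_B^\top\boldsymbol\xi=\mathbf 1)=\int_{\mathbb T^B}\chi(\mathbf z)\cos\Big(2\pi\sum_jz_j\Big)d\mathbf z\ \ge\ \tfrac12(2m^3+1)^{-m}-\tfrac32e^{-m^2/9}.$$

This is positive for large $m$, so some value of $\boldsymbol\xi$ has the required properties. ∎

Any $N$ coordinates of $\mathbf u$ are determined by the shares of a set $B$ of at most $N$ columns. By (4.2), these shares are the same for $(y,\mathbf g)=(1,\mathbf g)$ as for $(-1,\mathbf g+\mathbf g_B)$. The laws of $\mathbf g$ and $\mathbf g+\mathbf g_B$ are within total variation distance $\|\mathbf g_B\|_1/W\le m^4/W\le1/N$. The same bound therefore holds for the laws of these shares given $y=1$ and given $y=-1$. Since $y$ is uniform, $\mathrm{adv}_N(P_G)\le1/N$. ∎

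## D Proofs of Theorem 5.4 and the Corollaries

**Members of $\mathcal F$ are sparse instances.** Every bit $u_{j,l}$ has a copy of rate $1$. The keyed feature of that copy always equals the bit. Substituting these features in part 1 of Theorem 5.3 gives $y=\langle\boldsymbol\theta^*,\mathbf x\rangle$. There are $s_0\ell=O(s_0\log N)\le s$ nonzero coefficients. They have the form $2^l/s_0$, and $\|\boldsymbol\theta^*\|_1<2^\ell\le d$.

**Part 1.** The learner reads $(G,r,\Gamma)$ from the constant features. By Gaussian elimination, it finds a rational vector $\boldsymbol\gamma$ with $\mathbf A\boldsymbol\gamma=\mathbf 0$ and $\sum_j\gamma_j=1$. Such a vector exists by Theorem 5.3. Then $y=\sum_j\gamma_j\sigma_j$, so it suffices to recover all bits $u_{j,l}$ of a test example.

Consider two features in different blocks that are copies of the same bit. If both features are at the keyed positions, they agree with probability $(1+pp')/2$, where $p,p'$ are the two rates. Otherwise they agree with probability $1/2$. The learner keeps each feature that agrees on all training examples with some feature in another copy of the same bit.

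We have $d^2\cdot0.95^{100\ln d}=o(1)$. So with probability $1-o(1)$, every kept feature is keyed and has rate at least $0.9$. All keyed features of rate $1$ are kept, so at least $J/4$ features are kept for each bit.

On a test example, given the value of a bit, its kept features equal that value independently, each with probability at least $0.95$. Their majority is wrong with probability $e^{-\Omega(J)}$. For large $C_0$, a union bound over at most $N^7$ bits gives classification error $o(1)$.

**Part 2.** The generic private learner of Kasiviswanathan *et al.* [2011] is $(\epsilon,0)$-DP and agnostically learns any finite class $\mathcal H$, to fixed accuracy and confidence, from $O(\log|\mathcal H|/\epsilon)$ examples. Apply it to the classifiers $\mathrm{sign}\langle\boldsymbol\theta,\cdot\rangle$ with $\boldsymbol\theta\in\Theta_d$.

**Part 3.** Suppose such a learner exists, and run Algorithm 1. Since $d\le N^{5000}$, we have $d^c\le N^{1/6}$. The running time is $N^{O(1)}$, with an exponent independent of $r$. Sampling the rates to $O(\log d)$ bits changes the law of the experiment by $o(1)$ in total variation. By Chebyshev's inequality, the estimate in line 4 is within $N^{-1/6}/4$ of $\mathrm{adv}(h)$ with probability $1-o(1)$.

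Suppose $G$ has an $r$-clique. Each copy has rate $1$ with probability $1/3$. A Chernoff bound and a union bound show that $P_G^{\mathbf k,\mathbf p}\in\mathcal F$ with probability $1-o(1)$. The learner then achieves $\mathrm{adv}(h)\ge N^{-1/6}$ with probability at least $1/2$. So the algorithm outputs "clique" with probability at least $1/2-o(1)$.

Suppose $G$ has no $r$-clique. With probability $1-o(1)$, the map $\Gamma$ is lossless. Fix such a $\Gamma$, which also fixes the constant features. Apply Theorem 5.1 with $K=N$ and $\tau=1/N$. By (5.1),

$$24\,n\ln(2n)\left(\frac{e^\epsilon-1}{\sqrt N}+2\delta\right)\le0.048+o(1).$$

Together with Theorem 5.3, this gives $\mathrm{adv}(h)\le2/N$ with probability at least $0.83-o(1)$. So the algorithm outputs "clique" with probability at most $0.17+o(1)$.

A constant number of repetitions decides $r$-Clique with bounded error. Including the padding to $N_0(r)$ vertices, the time is $f(r)N^{O(1)}$. This contradicts Condition 3.3. ∎

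**Proof of Corollaries 5.7 and 5.8.** Given noiseless examples from a member of $\mathcal F$, generate the noisy labels independently for each example, up to negligible total variation error. Run the assumed learner and clip its output to $[-1,1]$, obtaining $\bar h$. Randomizing each example separately preserves privacy.

Write $y^*=\langle\boldsymbol\theta^*,\mathbf x\rangle\in\{\pm1\}$. In both models, the conditional risk is convex in $h(\mathbf x)$ and minimized at $y^*$. Hence clipping does not increase it.

For linear regression, $\mathbb E(\bar h-y^*)^2\ge1-2\,\mathrm{adv}(\bar h)$. For logistic regression, the risk of $\bar h$ equals

$$\mathbb E\ln\big(2\cosh(\bar h/2)\big)-\tfrac12\tanh(\tfrac12)\,\mathrm{adv}(\bar h)\ \ge\ \ln2-\tfrac12\tanh(\tfrac12)\,\mathrm{adv}(\bar h).$$

Either assumed guarantee thus gives $\mathrm{adv}(\bar h)\ge d^{-c}$ with probability at least $1/2$. This contradicts part 3 of Theorem 5.4. ∎
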